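\documentclass[draftclsnofoot,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\newtheorem{definition}{Definition}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Integers}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vect}[1]{\bm{#1}}
\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\mB}{\mat{B}}
\newcommand{\mC}{\mat{C}}
\newcommand{\mF}{\mat{F}}
\newcommand{\mI}{\mat{I}}
\newcommand{\mP}{\mat{P}}
\newcommand{\mQ}{\mat{Q}}
\newcommand{\mR}{\mat{R}}
\newcommand{\mS}{\mat{S}}
\newcommand{\mT}{\mat{T}}
\newcommand{\mV}{\mat{V}}
\newcommand{\mW}{\mat{W}}
\newcommand{\mY}{\mat{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
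\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}
\allowdisplaybreaks

\begin{document}

\title{On the Smoothing Threshold of Lattice Gaussians and the Shape of the Theta Series Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The slope of the \emph{theta series} of a lattice $\Lambda$ is governed by the normalized covariance matrix $\mS_\Lambda(\tau)$ of its discrete Gaussian distribution. This matrix passes from the identity to zero as $\tau$ grows. The conjectured \emph{U-shape} of the theta series ratio says that, among unimodular lattices, its trace does so most slowly for $\Integers^n$. In this work, we prove a dimension-free matrix inequality showing that $\Integers^n$ has the slowest transition among \emph{all} lattices and in every direction, up to a polynomial factor in front of the optimal exponential rate. In particular, every eigenvalue of $\mS_\Lambda(\tau)$ falls from $1-\varepsilon$ to $\varepsilon$ within a window that, as $\varepsilon\to0$, is asymptotically no wider than that of $\Integers^n$. For every integral lattice and every $\tau\geq1$, we obtain $\mS_\Lambda(\tau)\preceq160\sqrt{\tau}\,\mS_{\Integers^n}(\tau)$. Without the factor $160\sqrt\tau$, this would imply the Belfiore--Sol\'e conjecture, which remains open. The proof rests on a monotonicity formula for the tensor product of $\Lambda$ with a random lattice. We also show that both the covariance bound and the U-shape fail for \emph{stable} lattices. The latter answers a question of Bollauf and Lin.
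\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let $\Lambda\subset\Reals^n$ be a full-rank \emph{lattice} with dual $\Lambda^\star$. It is \emph{integral} if $\Lambda\subseteq\Lambda^\star$, \emph{unimodular} if $\Lambda=\Lambda^\star$, and \emph{isodual} if it is isometric to $\Lambda^\star$. It is \emph{stable} if it has volume one and no nonzero sublattice, of any rank, has smaller volume. Unimodular lattices are stable. On the imaginary axis, the \emph{theta series} of $\Lambda$ is
\[
 \Theta_\Lambda(i\tau)=\sum_{\vect x\in\Lambda}e^{-\pi\tau\|\vect x\|^2},\qquad\tau>0 .
\]
It determines the \emph{flatness factor} $\epsilon_\Lambda(\tau)=\Theta_{\Lambda^\star}(i/\tau)-1$, which bounds the information leaked over a Gaussian wiretap channel~\cite{LLBS}. It also determines the \emph{secrecy gain}~\cite{OSB} and the \emph{smoothing parameter} of lattice-based cryptography~\cite{MR}.

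Bollauf and Lin~\cite{BL} compare a volume-one lattice with $\Integers^n$ through the \emph{theta series ratio} $\Delta_\Lambda(\tau)=\Theta_\Lambda(i\tau)/\Theta_{\Integers^n}(i\tau)$. They observe that a single property of this function, the U-shape, would settle two open problems for unimodular lattices. The first is the bound $\Delta_\Lambda\leq1$ proposed by Regev and Stephens-Davidowitz~\cite{RSD24,RSD26}. The second is the conjecture of Belfiore and Sol\'e~\cite{BS} that $\Delta_\Lambda$ is smallest at $\tau=1$. We record the property in its nonstrict form.

\begin{conjecture}[U-shape]
\label{conj:U}
For every unimodular lattice $\Lambda$, the ratio $\Delta_\Lambda$ is nonincreasing on $(0,1]$ and nondecreasing on $[1,\infty)$.
\end{conjecture}

This has been checked for the known extremal even unimodular lattices~\cite{EH}, in small dimensions~\cite{LO}, and for the average Construction~A lattice of a random self-dual code~\cite{BL}. The weaker bound $\Delta_\Lambda\leq1$ holds for unimodular lattices of dimension at most $32$~\cite{Kom1}, for those obtained from binary self-dual codes~\cite{Kom2}, and for extremal ones~\cite{SDS}. The results of~\cite{RSD24,RSD26} cover all stable or all integral lattices, but they approach the behavior of $\Integers^n$ only when $\tau$ or $1/\tau$ grows with $n$. Bollauf and Lin end their paper by asking whether the U-shape holds for all unimodular lattices, and even for all stable lattices.

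We study the matrix behind these questions. Let $\vect X\in\Lambda$ have probabilities proportional to $e^{-\pi\tau\|\vect x\|^2}$, and put
\begin{equation}
\label{eq:SR}
 \mS_\Lambda(\tau)=2\pi\tau\,\E[\vect X\vect X^\top],\qquad
 \mR_\Lambda(\tau)=\tau\bigl(\mS_\Lambda(\tau)^{-1}-\mI\bigr).
\end{equation}
Thus $\mS_\Lambda$ is the covariance relative to that of the continuous Gaussian. It tends to $\mI$ as $\tau\to0$, where the lattice is smoothed, and to $0$ as $\tau\to\infty$. The positive definite matrix $\mR_\Lambda$ measures the inverse covariance that is due to discreteness, and we call it the \emph{excess precision}. Write $s(\tau)$ and $r(\tau)$ for these two quantities when $\Lambda=\Integers$. Then $\mS_{\Integers^n}(\tau)=s(\tau)\mI$ and
\begin{equation}
\label{eq:slope}
 \frac{d\ln\Theta_\Lambda(i\tau)}{d\ln\tau}=-\frac12\tr\mS_\Lambda(\tau).
\end{equation}
Since $\Delta_\Lambda(\tau)=\Delta_\Lambda(1/\tau)$ for unimodular $\Lambda$, Conjecture~\ref{conj:U} is equivalent to
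\begin{equation}
\label{eq:U}
 \tr\mS_\Lambda(\tau)\leq\tr\mS_{\Integers^n}(\tau),\qquad\tau\geq1 .
\end{equation}
In words, $\Integers^n$ should have the slowest transition. Our main result shows that, to exponential order, this holds in every direction and without any assumption on the lattice. Throughout,
\[
 K(\lambda)=\frac{e^{\pi\lambda}}{1800\sqrt\lambda}.
\]

\begin{theorem}[Threshold inequality]
\label{thm:main}
For every lattice $\Lambda\subset\Reals^n$, every $\tau>0$ and every $\lambda\geq1$,
\[
 \mR_\Lambda(\lambda\tau)\succeq K(\lambda)^2\,\mR_\Lambda(\tau/\lambda).
\]
\end{theorem}

For $\Integers^n$ and $\tau=1$, the two matrices differ by exactly the factor $r(\lambda)^2$, and $r(\lambda)\sim e^{\pi\lambda}/(4\pi)$. Hence the constant $\pi$ in the exponent is optimal, and $K(\lambda)$ cannot be improved by more than a factor $O(\sqrt\lambda)$. For integral lattices, Theorem~\ref{thm:main} gives a matrix version of~\eqref{eq:U} with the same loss.

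\begin{theorem}[Covariance bound]
\label{thm:integral}
For every integral lattice $\Lambda\subset\Reals^n$ and every $\tau\geq1$,
\[
 \mS_\Lambda(\tau)\preceq1800\,\tau^{3/2}e^{-\pi\tau}\,\mI\preceq160\sqrt\tau\;\mS_{\Integers^n}(\tau).
\]
\end{theorem}

For comparison, Poisson summation gives $\mS_\Lambda\preceq\mI$~\cite{Ban}, and the inequalities of~\cite{RSD17} imply $\mS_\Lambda(\tau)\preceq\mI/2$ for unimodular $\Lambda$ and integer $\tau$. We are not aware of an earlier bound on the largest eigenvalue that tends to zero with $\tau$ uniformly in the dimension. Such a bound cannot come from stability, which is the hypothesis of the reverse Minkowski theorem~\cite{RSD24}. Neither can the U-shape.

\begin{theorem}[Stable lattices]
\label{thm:stable}
\begin{enumerate}
\item For all $\tau>0$ and $\varepsilon>0$, there is a stable lattice $\Lambda$ such that $\mS_\Lambda(\tau)$ has an eigenvalue larger than $1-\varepsilon$.
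\item In every sufficiently large even dimension, there is a stable isodual lattice whose theta series ratio is not minimized at $\tau=1$ and is not U-shaped around any point.
\end{enumerate}
\end{theorem}

The second statement answers the question of~\cite{BL} for stable lattices in the negative. It also shows that the extension of the Belfiore--Sol\'e conjecture to formally unimodular lattices~\cite[Conj.~36]{BLY} fails even if stability is assumed. We draw three further consequences of Theorems~\ref{thm:main} and~\ref{thm:integral}.
\begin{enumerate}
\item For every lattice, each eigenvalue of $\mS_\Lambda(\tau)$ falls from $1-\varepsilon$ to $\varepsilon$ while $\tau$ grows by a factor of at most $(1+o(1))\pi^{-2}\ln^2(1/\varepsilon)$ as $\varepsilon\to0$. The lattice $\Integers^n$ attains this asymptotic width (see Corollary~\ref{cor:window}).
\item The periodized Gaussian of a unimodular lattice is nearly constant on a ball whose radius is exponential in the noise variance and independent of $n$ (see Corollary~\ref{cor:flat}).
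\item Taking traces bounds the theta series of every integral lattice, with the exponent of $\Integers^n$ (see Corollary~\ref{cor:theta}).
\end{enumerate}
We do not prove Conjecture~\ref{conj:U}. In particular, Theorem~\ref{thm:integral} gives no information near $\tau=1$.

The proof replaces the parameter $\tau$ by a $g\times g$ matrix, which amounts to tensoring $\Lambda$ with a lattice of dimension $g$. The excess precision then defines a vector field on the space of $g$-dimensional lattices, and we bound its divergence by its radial derivative. After integration over that space, this forces growth at least as fast as $\tau^{g/2+1}$. The short vectors of a random lattice and of its dual carry the estimate back to $\Lambda$, and the choice $g\approx2\pi\lambda$ produces the optimal exponent.

The closest earlier work is that of Regev and Stephens-Davidowitz~\cite{RSD17}. We use their covariance inequality, and their idea of conditioning two Gaussian samples on the class of their sum modulo $2\Lambda$, which is a form of Riemann's theta relations. Covariances of lattice Gaussians also appear in recent work of Letwin, Reis, and Rothvoss~\cite{LRR} on lattices without dense sublattices. The form of Theorem~\ref{thm:main} was suggested by the theorem of Moore and Shannon~\cite{MS} that no relay network switches more slowly than a single relay.

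\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Notation}

Vectors are boldfaced columns and matrices are in sans serif. We write $\mat A\preceq\mB$ if $\mB-\mat A$ is positive semidefinite, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. The cone of $g\times g$ positive definite matrices is $\mathcal P_g$. For a smooth map $\mF$ from $\mathcal P_g$ to the symmetric matrices, $D\mF[\mat E]$ is the derivative in the direction $\mat E$. When $\mF$ takes $g\times g$ values, $\dv\mF$ is the trace of the linear map $\mat E\mapsto D\mF[\mat E]$. A nonzero lattice vector is \emph{primitive} if it is not $k$ times a lattice vector for any integer $k\geq2$.

\subsection{Lattice Gaussians and Random Lattices}

We use the following three known results.

\begin{lemma}[{\cite[Cor.~3.2]{RSD17}}]
\label{lem:RSD}
Let $\tau>0$ and $\vect y\in\Reals^n$. The distribution on $\Lambda$ with probabilities proportional to $e^{-\pi\tau\|\vect x-\vect y\|^2}$ has covariance matrix $\succeq\mS_\Lambda(\tau)/(2\pi\tau)$.
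\end{lemma}

A \emph{random lattice} $M\subset\Reals^g$ is a volume-one lattice drawn from the $\mathrm{SL}_g(\Reals)$-invariant probability measure. Its dual $M^\star$ has the same distribution.

\begin{lemma}[Siegel~\cite{Sie}, Rogers~\cite{Rog}]
\label{lem:SiegelRogers}
Let $g\geq3$, and let $f_1,f_2$ be bounded Borel functions with compact support. With all sums taken over the primitive vectors of a random lattice in $\Reals^g$,
\[
 \E\sum_{\vect x}f_1(\vect x)=\frac1{\zeta(g)}\int f_1,\qquad
 \E\sum_{\vect x'\neq\pm\vect x}f_2(\vect x,\vect x')=\frac1{\zeta(g)^2}\iint f_2 .
\]
\end{lemma}

\begin{lemma}[{\cite{Gra}, \cite[Sec.~2]{RSD24}}]
\label{lem:stable}
Duals and orthogonal sums of stable lattices are stable. If a volume-one lattice is not stable, then the first step of its canonical filtration is a primitive sublattice of volume less than one that is preserved by all its automorphisms.
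\end{lemma}

\section{The Excess Precision with a Matrix Parameter}
\label{sec:matrix}

Fix a lattice $\Lambda\subset\Reals^n$. For $\mT\in\mathcal P_g$, put $\widetilde\mT=\mT\otimes\mI_n$. Let $\vect X=(\vect X_1,\ldots,\vect X_g)\in\Lambda^g\subset\Reals^g\otimes\Reals^n$ have probabilities proportional to $\exp(-\pi\vect x^\top\widetilde\mT\vect x)$, and define
\[
 \mC_\Lambda(\mT)=2\pi\,\E[\vect X\vect X^\top],\qquad
 \mR_\Lambda(\mT)=\mC_\Lambda(\mT)^{-1}-\widetilde\mT .
\]
For $g=1$ this agrees with~\eqref{eq:SR}. We omit the subscript $\Lambda$ when no other lattice is involved.

\begin{lemma}
\label{lem:basic}
Let $\mT\in\mathcal P_g$ and $\mat U\in\mathrm{GL}_g(\Integers)$, and let $\vect v\in\Integers^g$ be primitive. Then:
\begin{enumerate}
\item $\mR_\Lambda(\mT)\succ0$ and $\mR_{\Lambda^\star}(\mT^{-1})=\mR_\Lambda(\mT)^{-1}$.
\item $\mR(\mat U^\top\mT\mat U)=(\mat U\otimes\mI)^\top\mR(\mT)(\mat U\otimes\mI)$.
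\item $(\vect v\otimes\mI)^\top\mR(\mT)(\vect v\otimes\mI)\preceq\mR(\vect v^\top\mT\vect v)$.
\item $\mR(\mT)\succeq\vect v\vect v^\top\otimes\mR\bigl(1/(\vect v^\top\mT^{-1}\vect v)\bigr)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For every positive definite matrix $\mat A$ of order $gn$, Poisson summation gives
\[
 \sum_{\vect x\in\Lambda^g}e^{-\pi\vect x^\top\mat A\vect x}
 =\frac{1}{\vol(\Lambda)^g\sqrt{\det\mat A}}\sum_{\vect y\in(\Lambda^\star)^g}e^{-\pi\vect y^\top\mat A^{-1}\vect y}.
\]
Its logarithmic derivative at $\mat A=\widetilde\mT$ reads $\mC_{\Lambda^\star}(\mT^{-1})=\widetilde\mT-\widetilde\mT\mC_\Lambda(\mT)\widetilde\mT$. The left side is positive definite, so $\mR=\mR_\Lambda(\mT)\succ0$. The right side equals $\widetilde\mT-\widetilde\mT(\widetilde\mT+\mR)^{-1}\widetilde\mT=(\widetilde\mT^{-1}+\mR^{-1})^{-1}$. This proves 1). Part 2) holds because $\mat U\otimes\mI$ permutes $\Lambda^g$.

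By 2), it suffices to prove 3) for $\vect v=\vect e_1$. The Schur complement $((\mC(\mT)^{-1})_{11})^{-1}$ is $2\pi$ times the covariance of $\vect X_1$ minus a linear function of $\vect X_2,\ldots,\vect X_g$. It therefore dominates $2\pi\,\E\Cov(\vect X_1\mid\vect X_2,\ldots,\vect X_g)$. The conditional distribution of $\vect X_1$ is a shifted Gaussian on $\Lambda$ with parameter $T_{11}$. By Lemma~\ref{lem:RSD}, the Schur complement is thus $\succeq\mC(T_{11})$. Inverting and subtracting $T_{11}\mI$ gives 3).

For 4), apply 3) to $\Lambda^\star$ and $\mT^{-1}$, and use 1). The claim then follows from the equivalence
\begin{equation}
\label{eq:flip}
 \mat J^\top\mat A^{-1}\mat J\preceq\mB^{-1}\iff\mat J\mB\mat J^\top\preceq\mat A
\end{equation}
for positive definite $\mat A,\mB$. Both sides of~\eqref{eq:flip} say that $\mat A^{-1/2}\mat J\mB^{1/2}$ is a contraction.
\end{IEEEproof}

Now fix a unit vector $\vect u\in\Reals^n$, and keep only this direction:
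\[
 \mQ(\mT)=(\mI_g\otimes\vect u)^\top\mR(\mT)(\mI_g\otimes\vect u)\in\mathcal P_g,\qquad
 q(\tau)=\vect u^\top\mR(\tau)\vect u .
\]
For primitive $\vect v\in\Integers^g$, Lemma~\ref{lem:basic} and~\eqref{eq:flip} give
\begin{equation}
\label{eq:lines}
 \vect v^\top\mQ(\mT)\vect v\leq q(\vect v^\top\mT\vect v),\qquad
 \vect v^\top\mQ(\mT)^{-1}\vect v\leq\frac1{q\bigl(1/(\vect v^\top\mT^{-1}\vect v)\bigr)} .
\end{equation}
We need one more property of $\mQ$, which concerns its derivative.

\begin{definition}[Admissible map]
A smooth map $\mF\colon\mathcal P_g\to\mathcal P_g$ is \emph{admissible} if $\mF(\mat U^\top\mT\mat U)=\mat U^\top\mF(\mT)\mat U$ for all $\mat U\in\mathrm{GL}_g(\Integers)$, and if, at every $\mT$ and for all $\vect a,\vect b,\vect x,\vect y\in\Reals^g$,
\begin{equation}
\label{eq:adm}
 \vect a^\top D\mF[\vect y\vect y^\top]\vect a+\vect b^\top D\mF[\vect x\vect x^\top]\vect b
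 -\vect a^\top D\mF[\vect x\vect y^\top+\vect y\vect x^\top]\vect b\geq0 .
\end{equation}
\end{definition}

\begin{lemma}
\label{lem:Q}
The map $\mQ$ is admissible. Moreover, $q$ is nondecreasing, and $q(k\tau)\geq k\,q(\tau)$ for every positive integer $k$.
\end{lemma}

\begin{IEEEproof}
Equivariance follows from Lemma~\ref{lem:basic}. Put $\vect Z=\sqrt{2\pi}\vect X$ and $\mC=\mC(\mT)$. Let $\kappa(\vect p_1,\vect p_2,\vect p_3,\vect p_4)$ be the joint cumulant of the four variables $\ip{\vect p_k}{\vect Z}$. It is symmetric in all four arguments.

Let $\vect X'$ be an independent copy of $\vect X$. The map $(\vect x,\vect x')\mapsto(\vect x+\vect x',\vect x-\vect x')$ is a bijection from $\Lambda^g\times\Lambda^g$ onto the pairs that are congruent modulo $2\Lambda^g$, and the Gaussian weight factors in the new variables. Hence, given the class $c$ of $\vect X+\vect X'$ modulo $2\Lambda^g$, the vectors $\vect Z^\pm=\sqrt\pi(\vect X\pm\vect X')$ are independent and identically distributed. Put
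\[
 N(\vect p_1,\vect p_2)=\E\bigl[\ip{\vect p_1}{\vect Z^+}\ip{\vect p_2}{\vect Z^+}\bigm|c\bigr].
\]
This random variable has mean $\vect p_1^\top\mC\vect p_2$. Expanding in terms of $\vect X$ and $\vect X'$, we get
\begin{align*}
 \E[N(\vect p_1,\vect p_2)N(\vect p_3,\vect p_4)]
 &=\E\bigl[\ip{\vect p_1}{\vect Z^+}\ip{\vect p_2}{\vect Z^+}\ip{\vect p_3}{\vect Z^-}\ip{\vect p_4}{\vect Z^-}\bigr]\\
 &=(\vect p_1^\top\mC\vect p_2)(\vect p_3^\top\mC\vect p_4)+\tfrac12\kappa(\vect p_1,\vect p_2,\vect p_3,\vect p_4).
\end{align*}
Therefore,
\begin{equation}
\label{eq:kappa}
 \kappa(\vect p_1,\vect p_2,\vect p_3,\vect p_4)=2\Cov\bigl(N(\vect p_1,\vect p_2),N(\vect p_3,\vect p_4)\bigr).
\end{equation}

Next, we differentiate in a symmetric direction $\mat E$. With $\widetilde{\mat E}=\mat E\otimes\mI$,
\[
 D\mC[\mat E]=-\tfrac12\Cov(\vect Z\vect Z^\top,\vect Z^\top\widetilde{\mat E}\vect Z)
 =-\mC\widetilde{\mat E}\mC-\tfrac12\sum_{k,l,j}E_{kl}\,\kappa(\cdot,\cdot,\vect e_k\otimes\vect e_j,\vect e_l\otimes\vect e_j).
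\]
In $D\mR[\mat E]=-\mC^{-1}D\mC[\mat E]\mC^{-1}-\widetilde{\mat E}$, the first of these terms cancels. Writing $\vect h_{\vect a}=\mC^{-1}(\vect a\otimes\vect u)$, we obtain
\[
 \vect a^\top D\mQ[\mat E]\vect b=\tfrac12\sum_{k,l,j}E_{kl}\,\kappa(\vect h_{\vect a},\vect h_{\vect b},\vect e_k\otimes\vect e_j,\vect e_l\otimes\vect e_j).
\]
By~\eqref{eq:kappa} and the symmetry of $\kappa$, the left side of~\eqref{eq:adm} equals
\[
 \sum_{j=1}^n\Var\bigl(N(\vect h_{\vect a},\vect y\otimes\vect e_j)-N(\vect h_{\vect b},\vect x\otimes\vect e_j)\bigr)\geq0 .
\]
Thus $\mQ$ is admissible. The case $g=1$, $\vect b=0$ gives $q'\geq0$. Finally, $\mQ(\tau\mI_k)=q(\tau)\mI_k$ by independence, so~\eqref{eq:lines} with $\vect v=(1,\ldots,1)^\top$ gives $k\,q(\tau)\leq q(k\tau)$.
\end{IEEEproof}

The map $\mQ$ need not be integrable over the space of lattices. We therefore truncate it, by taking its parallel sum~\cite{AD} with an explicit admissible map.

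\begin{lemma}
\label{lem:F}
For $\beta>0$, put $\mP(\mT)=\beta\sqrt{\det\mT}\;\mT$. Then $\mF=(\mQ^{-1}+\mP^{-1})^{-1}$ is admissible, and $0\prec\mF\prec\mP$.
\end{lemma}

\begin{IEEEproof}
Equivariance and the bounds are clear. Put $d=\beta\sqrt{\det\mT}$, and let $\vect\xi$ be a centered continuous Gaussian vector with covariance $\mT^{-1}$. Then
\[
 D\mP[\mat E]=d\bigl(\mat E+\tfrac12\tr(\mT^{-1}\mat E)\mT\bigr)=\tfrac d2\,\E\bigl[(\vect\xi^\top\mat E\vect\xi)\,\mT\vect\xi\vect\xi^\top\mT\bigr].
\]
For $\mP$, the left side of~\eqref{eq:adm} is therefore
\[
 \tfrac d2\,\E\bigl[(\ip{\vect a}{\mT\vect\xi}\ip{\vect y}{\vect\xi}-\ip{\vect b}{\mT\vect\xi}\ip{\vect x}{\vect\xi})^2\bigr]\geq0 .
\]
Now $D\mF[\mat E]=\mat A_1^\top D\mQ[\mat E]\mat A_1+\mat A_2^\top D\mP[\mat E]\mat A_2$, where $\mat A_1=\mQ^{-1}\mF$ and $\mat A_2=\mP^{-1}\mF$. Adding~\eqref{eq:adm} for $\mQ$ at $(\mat A_1\vect a,\mat A_1\vect b,\vect x,\vect y)$ and for $\mP$ at $(\mat A_2\vect a,\mat A_2\vect b,\vect x,\vect y)$ gives~\eqref{eq:adm} for $\mF$.
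\end{IEEEproof}

\section{Averaging over Random Lattices}
\label{sec:average}

Let $M\subset\Reals^g$ be a volume-one lattice, and let the rows of $\mB$ be a basis of $M$. Define
\[
 \mQ_M(\tau)=\mB^{-1}\mQ(\tau\mB\mB^\top)\mB^{-\top},\qquad
 p(\tau)=\beta\tau^{g/2+1},\qquad
 \mY_M(\tau)=\mQ_M(\tau)\bigl(\mQ_M(\tau)+p(\tau)\mI\bigr)^{-1}.
\]
By equivariance, these matrices do not depend on the basis. The vectors of $M$ and $M^\star$ are $\mB^\top\vect v$ and $\mB^{-1}\vect v$, respectively, with $\vect v\in\Integers^g$. Since $0\prec\mY_M\preceq\mQ_M/p$ and $0\prec\mI-\mY_M\preceq p\,\mQ_M^{-1}$, the bounds~\eqref{eq:lines} give
\begin{equation}
\label{eq:Y}
 \vect x^\top\mY_M(\tau)\vect x\leq\frac{q(\tau\|\vect x\|^2)}{p(\tau)},\qquad
 \vect y^\top\bigl(\mI-\mY_M(\tau)\bigr)\vect y\leq\frac{p(\tau)}{q(\tau/\|\vect y\|^2)}
\end{equation}
for all primitive $\vect x\in M$ and $\vect y\in M^\star$.

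\subsection{A Monotonicity Formula}

The next result says that, on average, $\mQ_M(\tau)$ grows at least as fast as $\tau^{g/2+1}$.

\begin{proposition}
\label{prop:mono}
Let $g\geq2$ and $\beta>0$, and let $M\subset\Reals^g$ be a random lattice. Then $\varphi(\tau)=\frac1g\E\tr\mY_M(\tau)$ is nondecreasing in $\tau$.
\end{proposition}

\begin{IEEEproof}
Take $\mF$ and $\mP=d\,\mT$ from Lemma~\ref{lem:F}, where $d=\beta\sqrt{\det\mT}$. Put $f=\frac1g\tr(\mP^{-1}\mF)$, so that $f(\tau\mB\mB^\top)=\frac1g\tr\mY_M(\tau)$. Define a vector field $\mV$ on $\mathcal P_g$ by
\[
 \mF=d\,(f\mT+\mV).
\]
Then $\tr(\mT^{-1}\mV)=0$, so $\mV$ is tangent to the level sets of the determinant. The eigenvalues of $\mT^{-1}\mV=\mP^{-1}\mF-f\mI$ lie in $[-1,1]$. Hence $\mV$ has length at most $\sqrt g$ in the invariant Riemannian metric $\|\mat E\|_\mT^2=\tr((\mT^{-1}\mat E)^2)$.

Write $\mT=\sum_{k=1}^g\vect t_k\vect t_k^\top$, and let $(\vect t_k^*)$ be the basis dual to $(\vect t_k)$. Applying~\eqref{eq:adm} to $(\vect t_k^*,\vect t_l^*,\vect t_k,\vect t_l)$ gives
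\begin{equation}
\label{eq:div}
 \dv\mF=\frac12\sum_{k,l}\vect t_k^{*\top}D\mF[\vect t_k\vect t_l^\top+\vect t_l\vect t_k^\top]\vect t_l^*
 \leq\sum_{k,l}\vect t_k^{*\top}D\mF[\vect t_l\vect t_l^\top]\vect t_k^*=\tr\bigl(\mT^{-1}D\mF[\mT]\bigr).
\end{equation}
Let $\partial$ be the derivative in the radial direction $\mT$. We have $\partial d=\frac g2d$, $Dd[\mV]=0$, $\dv\mT=g(g+1)/2$, and $\tr(\mT^{-1}\mF)=g\,d\,f$. The two ends of~\eqref{eq:div} are therefore
\[
 \dv\mF=d\Bigl(\partial f+\frac{g(g+2)}2f+\dv\mV\Bigr),\qquad
 \tr\bigl(\mT^{-1}D\mF[\mT]\bigr)=g\,d\Bigl(\partial f+\frac{g+2}2f\Bigr).
\]
The terms in $f$ cancel, and we are left with
\begin{equation}
\label{eq:pointwise}
 (g-1)\,\partial f\geq\dv\mV .
\end{equation}

It remains to integrate. Write $\mT=\tau\mT_0$ with $\mT_0\in\mathcal H=\{\det=1\}$. Lebesgue measure on $\mathcal P_g$ is the product of a measure in $\tau$ and the invariant measure $\nu$ on $\mathcal H$. Thus $\dv\mV$ is also the divergence of $\mV$ within each level set, with respect to $\nu$. Both $f$ and $\mV$ descend to the quotient $\mathcal M$ of $\mathcal H$ by a torsion-free subgroup of finite index in $\mathrm{SL}_g(\Integers)$. This is a complete manifold of finite volume. If we normalize $\nu(\mathcal M)=1$, then $\varphi(\tau)=\int_{\mathcal M}f(\tau\mT_0)\,d\nu$.

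Fix $o\in\mathcal M$, and put $\chi_k=\max\{0,1-\mathrm{dist}(o,\cdot)/k\}$. This function is $1/k$-Lipschitz and has compact support. Multiply~\eqref{eq:pointwise} by $\chi_k$, integrate by parts on $\mathcal M$, and integrate in $\ln\tau$. For $\tau_1<\tau_2$, this gives
\[
 (g-1)\int_{\mathcal M}\chi_k\bigl(f(\tau_2\mT_0)-f(\tau_1\mT_0)\bigr)\,d\nu\geq-\frac{\sqrt g}k\ln\frac{\tau_2}{\tau_1}.
\]
Since $0<f<1$ and $\chi_k\to1$, letting $k\to\infty$ completes the proof.
\end{IEEEproof}

\subsection{Short Vectors of a Random Lattice}

From now on, $g=2m$ with $m\geq2$. Define $\delta>0$ by
\begin{equation}
\label{eq:delta}
 \frac{(\pi\delta)^m}{m!}=16\,\zeta(g)(m+1).
\end{equation}
The left side is the volume of the ball of radius $\sqrt\delta$ in $\Reals^g$. By Lemma~\ref{lem:SiegelRogers}, this ball contains on average $4(g+2)$ pairs $\pm\vect x$ of primitive vectors. These vectors are spread evenly enough to control a trace.

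\begin{lemma}
\label{lem:short}
Let $\mY$ be a measurable function of a random lattice $M\subset\Reals^g$, with $0\preceq\mY\preceq\mI$ and $\E\tr\mY\geq g/2$. Suppose that $\alpha$ is a constant such that $\vect x^\top\mY\vect x\leq\alpha$ for every primitive $\vect x\in M$ with $\|\vect x\|^2\leq\delta$. Then $\alpha\geq\delta/6$.
\end{lemma}

\begin{IEEEproof}
Let $\mW=\delta^{-1}\sum\vect x\vect x^\top$, with one term for each pair $\pm\vect x$ of such vectors. Over the ball, $\vect x\vect x^\top/\delta$ has mean $\mI/(g+2)$, and $\|\vect x\|^4/\delta^2$ has mean $g/(g+4)$. Lemma~\ref{lem:SiegelRogers} gives $\E\mW=4\mI$. It also shows that distinct pairs contribute exactly $\|\E\mW\|_{\mathrm F}^2$ to $\E\|\mW\|_{\mathrm F}^2$. Hence
\[
 \E\|\mW-4\mI\|_{\mathrm F}^2=4(g+2)\frac g{g+4}\leq4g .
\]
Since $\|\mY-\mI/2\|_{\mathrm F}^2\leq g/4$, the Cauchy--Schwarz inequality yields
\[
 2g\leq4\,\E\tr\mY=\E\tr(\mY\mW)-\E\tr\bigl((\mY-\tfrac12\mI)(\mW-4\mI)\bigr)\leq4(g+2)\frac\alpha\delta+g .
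\]
Thus $\alpha/\delta\geq g/(4(g+2))\geq1/6$, because $g\geq4$.
\end{IEEEproof}

\subsection{Proof of the Threshold Inequality}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
We first show that, for every $m\geq2$,
\begin{equation}
\label{eq:power}
 \frac{q(\lambda\tau)}{q(\tau/\lambda)}\geq\frac{\lambda^2}{36}\Bigl(\frac\lambda\delta\Bigr)^{2m}.
\end{equation}
If $\lambda<\delta$, this follows from Lemma~\ref{lem:Q}, since the left side is at least $\lfloor\lambda^2\rfloor\geq\lambda^2/2$. Assume that $\lambda\geq\delta$, and put $\tau_-=\tau\delta/\lambda$ and $\tau_+=\tau\lambda/\delta$, so that $\tau_-\leq\tau_+$.

The number $\varphi(\tau_-)$ depends continuously on $\beta$. It tends to $1$ as $\beta\to0$ and to $0$ as $\beta\to\infty$. Choose $\beta$ such that $\varphi(\tau_-)=1/2$. Proposition~\ref{prop:mono} then gives $\varphi(\tau_+)\geq1/2$.

Apply Lemma~\ref{lem:short} to $\mY_M(\tau_+)$ as a function of $M$, and to $\mI-\mY_M(\tau_-)$ as a function of the random lattice $M^\star$. By~\eqref{eq:Y} and the monotonicity of $q$, we obtain
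\[
 \frac{q(\lambda\tau)}{p(\tau_+)}\geq\frac\delta6,\qquad\frac{p(\tau_-)}{q(\tau/\lambda)}\geq\frac\delta6 .
\]
Multiplying these inequalities and using $p(\tau_+)/p(\tau_-)=(\lambda/\delta)^{2m+2}$ proves~\eqref{eq:power}.

Put $j=m+1$. By~\eqref{eq:delta}, the square root of the right side of~\eqref{eq:power} is
\[
 \frac1{96\pi\zeta(2m)}\,\frac{(\pi\lambda)^j}{j!}\geq\frac1{327}\,\frac{(\pi\lambda)^j}{j!}.
\]
Take $j=\lfloor\pi\lambda\rfloor\geq3$. The function $x^je^{-x}$ decreases on $[j,j+1]$, and $j+1\leq(\pi+1)\lambda$. Stirling's formula therefore gives
\[
 e^{-\pi\lambda}\frac{(\pi\lambda)^j}{j!}\geq e^{-(j+1)}\frac{(j+1)^{j+1}}{(j+1)!}\geq\frac{e^{-1/48}}{\sqrt{2\pi(j+1)}}\geq\frac1{5.3\sqrt\lambda}.
\]
As $327\cdot5.3<1800$, we conclude that $q(\lambda\tau)\geq K(\lambda)^2q(\tau/\lambda)$. The unit vector $\vect u$ was arbitrary, so the theorem follows.
\end{IEEEproof}

\section{Implications for the Covariance and the Flatness Factor}
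\label{sec:implications}

By Lemma~\ref{lem:basic}, every unimodular lattice satisfies $\mS_\Lambda(\tau)+\mS_\Lambda(1/\tau)=\mI$. In particular, $s(1)=1/2$. Keeping only the terms $\pm1$ in the second moment, and using $\Theta_\Integers(i)<1.087$, we also have
\begin{equation}
\label{eq:s}
 s(\tau)\geq11.5\,\tau e^{-\pi\tau},\qquad\tau\geq1 .
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:integral}]
Condition the Gaussian on $\Lambda^\star$ on its class modulo $\Lambda$. Lemma~\ref{lem:RSD} gives $\mS_{\Lambda^\star}(\tau)\succeq\mS_\Lambda(\tau)$, and hence $\mR_{\Lambda^\star}(\tau)\preceq\mR_\Lambda(\tau)$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:basic},
\[
 \mR_\Lambda(\tau)\succeq K(\tau)^2\,\mR_\Lambda(1/\tau)=K(\tau)^2\,\mR_{\Lambda^\star}(\tau)^{-1}\succeq K(\tau)^2\,\mR_\Lambda(\tau)^{-1}.
\]
Thus every eigenvalue of $\mR_\Lambda(\tau)$ is at least $K(\tau)$, and $\mS_\Lambda(\tau)=\tau(\tau\mI+\mR_\Lambda(\tau))^{-1}\preceq\tau K(\tau)^{-1}\mI$. This is the first inequality. The second follows from~\eqref{eq:s}.
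\end{IEEEproof}

For an arbitrary lattice, different directions may be smoothed at very different scales. Nevertheless, each eigenvalue has a sharp threshold. Let $s_k(\tau)$ denote the $k$-th largest eigenvalue of $\mS_\Lambda(\tau)$.

\begin{corollary}
\label{cor:window}
Let $\Lambda$ be any lattice, and let $0<\varepsilon<1/2$ and $\tau_1<\tau_2$. If $s_k(\tau_1)\leq1-\varepsilon$ and $s_k(\tau_2)\geq\varepsilon$, then $\lambda=\sqrt{\tau_2/\tau_1}$ satisfies $\lambda^{-3/2}e^{\pi\lambda}\leq1800/\varepsilon$. Consequently,
\[
 \frac{\tau_2}{\tau_1}\leq\frac{1+o(1)}{\pi^2}\ln^2\frac1\varepsilon\qquad\text{as }\varepsilon\to0,
\]
uniformly in $n$, $k$ and $\Lambda$. The constant $1/\pi^2$ is attained by $\Integers^n$.
\end{corollary}

\begin{IEEEproof}
The $k$-th smallest eigenvalue of $\mR_\Lambda(\tau)$ is $\tau(1/s_k(\tau)-1)$. It is at least $\varepsilon\tau_1$ at $\tau_1$, and at most $\tau_2/\varepsilon$ at $\tau_2$. Theorem~\ref{thm:main} and the min--max principle give $K(\lambda)\leq\lambda/\varepsilon$.

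For $\Integers^n$, choose $\lambda>1$ with $s(\lambda)=\varepsilon$, and take $\tau_1=1/\lambda$ and $\tau_2=\lambda$. Then $s(\tau_1)=1-\varepsilon$, and~\eqref{eq:s} gives $\pi\lambda\geq\ln(1/\varepsilon)$.
\end{IEEEproof}

The flatness factor measures the global deviation of $\psi_{\tau,\Lambda}(\vect y)=\tau^{n/2}\sum_{\vect x\in\Lambda}e^{-\pi\tau\|\vect y-\vect x\|^2}$ from a constant. For $\Integers^n$, it is small only when $1/\tau$ is at least of order $\ln n$. In contrast, local flatness needs no dependence on $n$.

\begin{corollary}
\label{cor:flat}
For every unimodular lattice $\Lambda\subset\Reals^n$, every $0<\tau\leq1$ and every $\vect y\in\Reals^n$,
\[
 \exp\Bigl(-\frac{\pi\|\vect y\|^2}{K(1/\tau)}\Bigr)\leq\frac{\psi_{\tau,\Lambda}(\vect y)}{\psi_{\tau,\Lambda}(\vect0)}\leq1 .
\]
\end{corollary}

\begin{IEEEproof}
The upper bound holds because $\psi_{\tau,\Lambda}$ has positive Fourier coefficients. The Hessian of $\ln\psi_{\tau,\Lambda}$ at $\vect y$ equals $4\pi^2\tau^2$ times the covariance in Lemma~\ref{lem:RSD}, minus $2\pi\tau\mI$. By that lemma and Theorem~\ref{thm:integral}, it dominates
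\[
 -2\pi\tau\bigl(\mI-\mS_\Lambda(\tau)\bigr)=-2\pi\tau\,\mS_\Lambda(1/\tau)\succeq-\frac{2\pi}{K(1/\tau)}\mI .
\]
The gradient vanishes at $\vect0$, so Taylor's formula gives the lower bound.
\end{IEEEproof}

Finally, we take traces. As in~\cite{BL}, the smoothing parameter $\eta_\varepsilon(\Lambda)$ is the least value of $1/\sqrt{2\pi\tau}$ for which $\epsilon_\Lambda(\tau)\leq\varepsilon$.

\begin{corollary}
\label{cor:theta}
For every integral lattice $\Lambda\subset\Reals^n$ and every $\tau\geq1$, we have $\ln\Theta_\Lambda(i\tau)\leq350\,n\sqrt\tau\,e^{-\pi\tau}$. For unimodular $\Lambda$ and $0<\varepsilon\leq1$, it follows that $\eta_\varepsilon(\Lambda)\leq(1+o(1))\,\eta_\varepsilon(\Integers^n)$ as $n/\varepsilon\to\infty$.
\end{corollary}

\begin{IEEEproof}
By~\eqref{eq:slope} and Theorem~\ref{thm:integral}, $\ln\Theta_\Lambda(i\tau)\leq900\,n\int_\tau^\infty\sqrt t\,e^{-\pi t}dt$. The first claim follows from $\sqrt t\leq\sqrt\tau\,e^{(t-\tau)/2}$. Hence $\Theta_\Lambda(it)\leq1+\varepsilon$ for some $t=(1+o(1))\pi^{-1}\ln(n/\varepsilon)$. On the other hand, $\Theta_{\Integers^n}(it)\geq1+2ne^{-\pi t}$ exceeds $1+\varepsilon$ whenever $t\leq\pi^{-1}\ln(n/\varepsilon)$.
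\end{IEEEproof}

\section{Counterexamples Among Stable Lattices}
\label{sec:stable}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:stable}, part 1)]
Fix $\gamma>0$, and let $n\geq1+\gamma$. Put $\vect e=(1,\ldots,1)^\top/\sqrt n$ and $c=(1+\gamma)^{-1/n}$. Let $\Lambda$ be $\Integers^n$ equipped with the quadratic form $c(\|\vect x\|^2+\gamma\ip{\vect e}{\vect x}^2)$. It has volume one.

Coordinate permutations are automorphisms of $\Lambda$, and their only nonzero proper invariant subspaces are $\Reals\vect e$ and $\vect e^\perp$. The corresponding primitive sublattices have squared volumes $cn(1+\gamma)\geq1$ and $c^{n-1}n\geq1$. By Lemma~\ref{lem:stable}, $\Lambda$ is stable.

Under the product distribution with weight $e^{-\pi\tau c\|\vect x\|^2}$, the variable $y=\ip{\vect e}{\vect x}$ converges in law, as $n\to\infty$, to a centered normal variable of variance $s(\tau)/(2\pi\tau)$. The Gaussian on $\Lambda$ is obtained by reweighting with $e^{-\pi\tau c\gamma y^2}$. This function and its product with $y^2$ are bounded and continuous, and they converge uniformly as $c\to1$. For the unit vector $\vect u$ along $\vect e$, we thus obtain
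\[
 \vect u^\top\mS_\Lambda(\tau)\vect u=2\pi\tau c(1+\gamma)\,\E[y^2]\longrightarrow\frac{1+\gamma}{1/s(\tau)+\gamma}.
\]
The limit exceeds $1-\varepsilon$ when $\gamma$ is large.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:stable}, part 2)]
Let $D_n\subset\Integers^n$ be the lattice of vectors with even coordinate sum, and put
\[
 \Lambda_n=2^{-1/n}D_n\oplus2^{1/n}D_n^\star\subset\Reals^{2n}.
\]
The two summands are dual to each other, so $\Lambda_n$ is isodual. The first has volume one, and the signed permutations act irreducibly on its span. By Lemma~\ref{lem:stable}, $\Lambda_n$ is stable.

In terms of the Jacobi theta functions, $\Theta_{D_n}=(\vartheta_3^n+\vartheta_4^n)/2$ and $\Theta_{D_n^\star}=\vartheta_3^n+\vartheta_2^n$~\cite[Ch.~4]{CS}. On the imaginary axis, $0<\vartheta_2,\vartheta_4<\vartheta_3$, so the terms $\vartheta_2^n$ and $\vartheta_4^n$ give exponentially small corrections. Put $G(t)=\ln\vartheta_3(ie^t)$ and $h=(\ln4)/n$. For fixed $t$,
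\begin{align*}
 \ln\Delta_{\Lambda_n}(e^t)&=-\ln2+n\bigl(G(t-h)+G(t+h)-2G(t)\bigr)+o(1/n)\\
 &=-\ln2+\frac{(\ln4)^2}n\,G''(t)+o(1/n).
\end{align*}
The Gaussian $X$ on $\Integers$ with $\tau=1$ satisfies $\E X^4\geq\E X^2=1/(4\pi)$. Hence
\[
 G''(0)=\pi^2\Var(X^2)-\pi\,\E X^2\geq\frac\pi4-\frac1{16}-\frac14>0 .
\]
Since $G''(t)\to0$ as $t\to\infty$, we can fix $t>0$ with $G''(t)<G''(0)$. For all large $n$, we then have
\[
 \Delta_{\Lambda_n}(e^{-t})=\Delta_{\Lambda_n}(e^t)<\Delta_{\Lambda_n}(1),
\]
where the equality follows from isoduality. This excludes both a minimum at $\tau=1$ and a U-shape around any point.
\end{IEEEproof}

Since $\Delta$ is multiplicative under orthogonal sums, taking many copies of one such lattice makes $\Delta(1)/\min_\tau\Delta(\tau)$ exponentially large in the dimension. For stable isodual lattices, evaluating the secrecy gain at $\tau=1$ can therefore underestimate it by an exponential factor.

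\section{Conclusion and Future Directions}
\label{sec:conclusion}

We have shown that, to exponential order, no lattice has a slower smoothing transition than $\Integers^n$, in any dimension or direction. For unimodular lattices, this gives a matrix form of the U-shape inequality~\eqref{eq:U} up to the factor $160\sqrt\tau$. Stability alone implies neither this matrix bound nor the U-shape.

The main remaining question is whether $K(\lambda)$ can be replaced by the value for $\Integers$. That is, does
\[
 \mR_\Lambda(\lambda\tau)\succeq r(\lambda)^2\,\mR_\Lambda(\tau/\lambda)
\]
hold for every lattice, every $\tau>0$ and every $\lambda\geq1$? This inequality has no arithmetic hypothesis. By the proof of Theorem~\ref{thm:integral}, it would imply Conjecture~\ref{conj:U}, the Belfiore--Sol\'e conjecture, and the bound $\Theta_\Lambda\leq\Theta_{\Integers^n}$ on the imaginary axis for all integral lattices. A first step would be to remove the factor $\sqrt\lambda$ from $K(\lambda)$, which arises because each dimension $g$ captures only one term of the exponential series.

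\end{document}
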